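# Sparse Subspace Clustering with Presence-Only Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In presence-only data, whether an entry is recorded depends on its value, and unrecorded entries appear as zeros. Least-squares sparse subspace clustering (LS-SSC) has been proposed for such data because it does not need the locations of the missing entries. Its missing-data guarantees, however, assume that these locations are independent of the values. We analyze LS-SSC without this assumption, for random $d$-dimensional subspaces. Value-dependent recording creates a bias that is shared across subspaces and is much larger than the correlations within a subspace. We show that LS-SSC nevertheless recovers the clusters exactly when all samples follow the same unknown recording rule, with any fixed fraction of the entries lost. When only $k$ samples per subspace are censored, success is not monotone in $k$. One censored sample per subspace makes the method fail for every value of its parameter, and it works again once $k$ passes a sharp threshold, an explicit multiple of $\sqrt d$.

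## 1 Introduction

Data in computer vision, recommender systems and ecology are often modeled by a *union of low-dimensional subspaces*. In subspace clustering we are given a matrix $X\in\mathbb R^{n\times N}$ derived from such a model, and must group its columns by subspace. Sparse subspace clustering (SSC) [EV09] writes each column as a sparse combination of the others and clusters the graph with weights $|C|+|C|^T$. Its robust variant, LS-SSC, solves

$$\min_C\ \|C\|_1+\frac\lambda2\|X-XC\|_F^2\quad\text{subject to}\quad \operatorname{diag}(C)=0. \tag{1.1}$$

Charles, Jalali and Willett [CJW17] proved that (1.1), applied to zero-filled data, tolerates on the order of $n/d$ missing entries per column. They stress that the estimator is location-agnostic, and their main example is *presence-only* data, such as records of species sightings [WHB+09]. Their missing-data theorem assumes that the mask is independent of the data. A species, however, is more likely to be recorded where it is abundant. We therefore ask: **does LS-SSC work when the recording of an entry depends on its value?**

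The difficulty is a bias. If only positive entries are kept, any two columns have inner product close to $1/(2\pi)$, whichever subspaces they come from. The information about the subspaces lies in corrections of order $d^{-1/2}$.

### 1.1 Summary of Main Results

We work in the random model of [CJW17], with $d\to\infty$, $d\log d=o(n)$ and $N$ polynomial in $d$. We run (1.1) on the raw data. Informal versions of the two main results follow.

**Theorem 1.1 (exact clustering).** *Suppose each positive entry is recorded with a probability that is a fixed, unknown, nonzero function of its value, and all other entries are set to zero. The recorded values may also be replaced by ones. For an explicit interval of $\lambda$, with high probability, the connected components of the LS-SSC graph are exactly the true clusters.*

**Theorem 1.2 (sharp threshold).** *Suppose each subspace has $d^{1+\Omega(1)}$ samples. Erase the negative entries of $k$ of them, at most half, and leave the others complete. Let*
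$$k_*=2(1-1/\pi)\sqrt{2\pi d}\approx3.42\sqrt d.$$
*If $k=0$ or $k\ge(1+\delta)k_*$, then with high probability some $\lambda$ gives a solution with no false positives and no zero columns. If $1\le k\le(1-\delta)k_*$, then with high probability no $\lambda$ does.*

Thus erasing more data can repair the method. We find the threshold for general recording rules. Our guarantee against false positives also covers rules that vary across features and across samples.

### 1.2 Comparison to Other Work

**SSC with Missing Entries.** The random-model guarantees of [CJW17] and of Tsakiris and Vidal [TV18] need a mask independent of the data. They allow a missing fraction of order $1/d$, up to a logarithm. A value-dependent mask can be treated as additive noise, but the criteria of [WX16, CJW17] then need the noise norm to vanish as $d$ grows. The analysis in [SEC14] allows noise of constant norm, which must be centered, Gaussian and independent of the data. Our noise has constant norm, has nonzero mean and depends on the data.

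**Other Clustering Guarantees.** Thresholding-based subspace clustering [HB15] tolerates a nearly linear number of erasures chosen independently of the data. Section 3.2 gives presence-only data on which its graph has false edges and the LS-SSC graph has none. An SSC graph without false edges can still split a cluster [NH11], which [WWS16] repairs by a merging step. Theorem 1.1 needs no such step. A bias resembles the offset of an affine subspace, but the affine independence condition of [YLRV19] fails when the offset is shared.

**Value-dependent Sampling.** Completion of a single low-rank matrix has been studied under unknown links [GBW15], positive-only sampling [HND15], value-dependent probabilities [BC22] and ReLU sampling [LWH+24]. We know of no earlier subspace clustering guarantee for such sampling with a constant fraction of entries lost.

**Borrowed Tools.** The dual certificate method comes from [SC12, WX16]. Splitting a nonlinearity into a linear part and uncorrelated noise follows [Bri83, PV16]. Lemma A.1 is a density comparison in the manner of [DEL92]. The first half of Lemma B.2 is a form of the classical inradius bound for random polytopes [Glu89].

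## 2 Problem Setup

Draw $L\ge2$ independent, uniformly random $d$-dimensional subspaces $S_1,\dots,S_L$ of $\mathbb R^n$. From the unit sphere of each, draw $N_0=\kappa d$ independent uniform points, where $\kappa\geq 1$. These are the columns $y_j$ of $Y$. The set $I_\ell$ indexes the points from $S_\ell$, and $N=LN_0$.

**Definition 1 (recording model).** We observe
$$X_{rj}=n^{-1/2}\,\phi_{rj}\big(\sqrt n\,Y_{rj},\,\xi_{rj}\big).$$
The *rules* $\phi_{rj}$ are deterministic measurable functions. The $\xi_{rj}$ are uniform on $[0,1]$ and independent of each other and of $Y$. A *batch* is a maximal set of columns with the same list of rules $(\phi_{rj})_{r\le n}$.

The rule $\phi(x,\xi)=x\,\mathbf 1\{\xi\le p(x)\}$ is zero-filling with detection probability $p$. The rule $\mathbf 1\{\xi\le p(x)\}$ records only a presence. The estimator knows neither the rules nor the batches.

Let $G$ be standard normal and put $\alpha_{rj}=\mathbb E[G\phi_{rj}(G,\xi)]$. Define the *bias*, *variance* and *gain* by
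$$m_j=\frac1{\sqrt n}\big(\mathbb E\,\phi_{rj}(G,\xi)\big)_{r\le n},\qquad \sigma_j^2=\frac1n\sum_r\operatorname{Var}\phi_{rj}(G,\xi),\qquad \gamma_{ij}=\frac1n\sum_r\alpha_{ri}\alpha_{rj}.$$
Note that $\sigma_j^2\ge\gamma_{jj}$. These quantities depend only on batches, so we also write $m_B$, $\sigma_B^2$ and $\gamma_{iB}$.

**Assumption 1.** For a fixed constant $A$, we have $|\phi_{rj}(x,\xi)|\le A(1+|x|)$ and $\gamma_{ij}\ge1/A$ for all indices. Moreover $d\to\infty$, $N\le d^A$ and $d\log d=o(n)$.

This assumption holds throughout. Implied constants may depend on $A$ and on other fixed parameters. "With high probability" means with probability $1-o(1)$.

**Definition 2.** A *false positive* is a nonzero $C_{ji}$ with $i$ and $j$ from different subspaces. LS-SSC *succeeds at* $\lambda$ if no minimizer of (1.1) has a false positive or a zero column.

This is the subspace detection property together with non-triviality, as in [CJW17].

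### 2.1 Preliminaries

Write $w_j=x_j-m_j$ and $g_{ij}=\langle y_i,y_j\rangle$. Let $M$ and $W$ have columns $m_j$ and $w_j$, and let $\mathcal{SC}(M)=\operatorname{conv}(\pm m_1,\dots,\pm m_N)$. Unmarked norms are Euclidean or operator norms, and $\Pi_K$ is the projection onto a convex set $K$. Set
$$\tau=\sqrt{\frac{\log d}{d}},\qquad \epsilon=\sqrt{\frac{\log d}{n}}+d^{-1/16}\tau,\qquad \lambda_*=\frac1{\bar\gamma}\sqrt{\frac{d}{2\log(N_0/\sqrt d)}},$$
where $\bar\gamma=\max_{i,j}\gamma_{ij}$. Then $\epsilon=o(d^{-1/2})$ and $\lambda_*\asymp1/\tau$.

Besides the Chernoff, Hoeffding and Bernstein inequalities, we use three standard facts.

- **(F1)** A coordinate $g$ of a uniform unit vector in $\mathbb R^d$ has density proportional to $(1-t^2)^{(d-3)/2}$. It satisfies $\mathbb P(|g|\ge t)\le2\exp(-dt^2/2)$ and $\mathbb Eg_+=(1+o(1))/\sqrt{2\pi d}$. For $0\le t=O(\tau)$, we have $\mathbb P(g\ge t)=\exp(-dt^2/2)\,d^{o(1)}$.
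- **(F2)** A matrix of $q\le d$ independent uniform unit vectors in $\mathbb R^d$ has all singular values $1+O(\sqrt{(q+z)/d})$ with probability at least $1-2\exp(-z)$ [Ver12, Theorem 5.58].
- **(F3)** A 1-Lipschitz function on $S^{q-1}$ or $SO(q)$ is within $O(\sqrt{z/q})$ of its mean with probability at least $1-2\exp(-z)$ [Ver18, Chapter 5].

### 2.2 Dual Vectors

For $i\in I_\ell$, the *restricted problem* minimizes $\|c\|_1+\frac\lambda2\|x_i-Xc\|^2$ over $c$ supported on $I_\ell\setminus\{i\}$. For a minimizer $c$, put $e=x_i-Xc$ and $\nu=\lambda e$. Optimality means that
$$|\langle x_b,\nu\rangle|\le1\quad(b\in I_\ell\setminus\{i\}),\qquad \langle x_b,\nu\rangle=\operatorname{sgn}(c_b)\quad(c_b\ne0).\tag{2.1}$$
The vector $\nu=\nu(\lambda)$ is the projection of $\lambda x_i$ onto the polyhedron defined by the inequalities in (2.1). It is therefore unique and $\|x_i\|$-Lipschitz in $\lambda$, and $\|\nu\|\le\lambda\|x_i\|$.

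If $|\langle x_j,\nu\rangle|<1$ for all $j\notin I_\ell$, then no minimizer of (1.1) has a false positive in column $i$ [WX16, Lemma 12]. Conversely, if some minimizer has no false positive in column $i$, its optimality conditions give $|\langle x_j,\nu\rangle|\le1$ for all $j\ne i$.

Finally, column $i$ is nonzero if $\lambda\max_{j\neq i}|\langle x_i,x_j\rangle|>1$, and is zero if this quantity is less than $1$.

## 3 Main Results

Fix $\delta\in(0,1/4)$. Every statement below holds simultaneously for all the indicated values of $\lambda$.

### 3.1 Shared Rules

**Theorem 3.1 (batch criteria).** *Suppose that for every batch $B$ and every $\ell$,*
$$|B\cap I_\ell|\ \ge\ (1+\delta)\sqrt{2\pi d}\ \frac{\sigma_B^2}{\min_i\gamma_{iB}}.\tag{3.1}$$
*With high probability, no minimizer of (1.1) has a false positive for any $0<\lambda\le(1-\delta)\lambda_*$. Moreover, the columns in $B\cap I_\ell$ are nonzero whenever*
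$$\lambda\Big(\|m_B\|^2+(1-\delta)\gamma_{BB}\sqrt{2\log|B\cap I_\ell|/d}\Big)\ge1.\tag{3.2}$$

Condition (3.1) does not involve the biases. There may be on the order of $\kappa\sqrt d$ batches, with biases in arbitrary directions. For a single batch we can also prove connectivity.

**Theorem 3.2 (exact clustering).** *Suppose all columns form one batch, with bias $\|m\|\ge1/A$. With high probability, for all*
$$2/\|m\|^2\le\lambda\le(1-\delta)\lambda_*$$
*and every minimizer $C$, the connected components of $|C|+|C|^T$ are $I_1,\dots,I_L$.*

This gives Theorem 1.1, since a fixed nonzero rule that is nonnegative and vanishes for $x\le0$ has positive mean and positive gain.

### 3.2 Sample-dependent Rules

The next theorem does not require any two columns to have the same rules.

**Theorem 3.3 (nearby biases).** *There are constants $\eta,c_1>0$, depending only on $A$, with the following property. Suppose $\|m_j\|\ge1/A$ for all $j$. Suppose also that, for all $j$ and $\ell$, at least $d^{2/3}$ columns $b\in I_\ell$ satisfy $m_j-m_b\in\eta\,\mathcal{SC}(M)$. Then with high probability LS-SSC succeeds at every $\lambda\in[c_1/\tau,2c_1/\tau]$.*

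For example, let column $j$ use the rule $\mathbf 1\{x>0,\ \xi\le q_j\}$, where $q_j$ represents survey effort. Take $q_j=1/2$, except for one column with effort $(1+\eta)/2$. Theorem 3.3 applies. By Lemma A.2, the cosine between $x_i$ and $x_j$ is $\frac12\sqrt{q_iq_j}+o(1)$. The exceptional column is therefore the nearest neighbor of every other column, and the graph of [HB15] joins it to all subspaces.

### 3.3 Partially Censored Data

Fix a rule $\phi$ and write $a_0=\mathbb E\phi$, $a_1=\mathbb E[G\phi]$ and $\sigma^2=\operatorname{Var}\phi$. Assume
$$a_0\ne0,\qquad 0<a_1\le1,\qquad\sigma^2>a_1^2.$$
Every zero-filling rule with $\mathbb E[Gp(G)]\ne0$ qualifies. In each subspace, let $k$ prescribed columns be *censored*, meaning that $\phi$ is applied to all their entries. The other columns are complete.

**Theorem 3.4 (sharp threshold).** *Suppose $\kappa\ge d^{1/A}$, and let*
$$k_*=\frac{\sigma^2}{a_1^2}\sqrt{2\pi d}.$$
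*Each of the following holds with high probability.*

1. *If $k=0$ or $(1+\delta)k_*\le k\le N_0/2$, then LS-SSC succeeds on the interval $(1+\delta')\sqrt{d/(2\log N_0)}\le\lambda\le(1-\delta')\lambda_*$. Here $\delta'>0$ is any sufficiently small constant, and the interval is nonempty.*
2. *If $1\le k\le(1-\delta)k_*$, then for every $\lambda>0$, every minimizer has a false positive or a zero column.*
3. *If $1\le k\le A\sqrt d$, then for every $\lambda\ge A'\lambda_*$, every minimizer has a false positive. Here $A'$ depends only on $A$ and $\phi$.*

So the constant $\sqrt{2\pi}$ in (3.1) cannot be lowered, and the upper limit on $\lambda$ in Theorem 3.1 has the right order. The rule $\phi=x_+$ gives Theorem 1.2. The rule $\phi=\mathbf 1\{x>0\}$ gives $k_*=\frac\pi2\sqrt{2\pi d}$.

### 3.4 Comparison with [CJW17]

The criteria of [CJW17] require $\max_j\|x_j-y_j\|=O(\tau)$, while this norm is of constant order in our model. The suitable parameter also changes. The interval in [CJW17] has $\lambda\asymp\sqrt{n/\log N}$, which is much larger than $\lambda_*$. By part 3 of Theorem 3.4, it yields false positives even for some $k>k_*$, where a smaller $\lambda$ succeeds.

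In other respects [CJW17] is more general. Its bounds are non-asymptotic, and its condition $d\lesssim n\log\kappa/\log N$ is somewhat weaker than ours.

## 4 Sketch of Proofs

### 4.1 Certificates in the Presence of Bias

For a column $j$ from another subspace, $\langle x_j,\nu\rangle$ is essentially $\beta=\langle m_j,\nu\rangle$. This number can be $1-o(1)$, so we must determine on which side of $1$ it lies.

We use the columns $b$ that lie in the subspace of $i$ and in the batch of $j$. On average over such columns,
$$\langle x_b,\nu\rangle\approx\beta+\lambda(\gamma_{ib}g_{ib}-\sigma_b^2c_b).$$
If $\beta\ge1$, then (2.1) forces $c_b\gtrsim\gamma_{ib}g_{ib}/\sigma_b^2$ whenever $g_{ib}>0$. Among $k$ such columns, this takes total weight $\gamma_{ib}k/(\sigma_b^2\sqrt{2\pi d})$. We show that the available weight is $1+o(1)$, the amount needed to reproduce the bias of $x_i$. Comparing the two gives (3.1).

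### 4.2 Connectivity

Each column uses all but $d^{1/8}$ of its roughly $d^{1/4}$ nearest neighbors among the uncorrupted points. The neighbor graph has enough edges across every cut to survive these deletions.

### 4.3 Failure for Every $\lambda$

The complete columns are nonzero only if $\lambda$ is large. A censored column must then reproduce its bias, so its weights on the other censored columns must sum to about $1$. Below the threshold, the calculation in Section 4.1 shows that they cannot do so with $\beta\le1$.

The main work is to show that the many complete columns do not change this conclusion. Their effect is a projection onto a random polytope. We prove that, in the relevant directions, this projection acts as multiplication by a scalar in $[0,1]$.

## 5 Conclusion

LS-SSC can cluster presence-only data without knowing how the data were recorded. Its weak point is a biased rule used by few samples, and for partially censored data we have found exactly how many are enough. This threshold concerns the estimator (1.1) and is not an information-theoretic limit. With several batches we have excluded false positives and zero columns, but have not shown that the graph connects different batches within a subspace.

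## A Proofs for Clustering Guarantees

### A.1 Inner Product Estimates

The rules may be discontinuous, so we compare with Gaussians through densities.

**Lemma A.1.** *Let $(u,u')$ be a uniform orthonormal pair in $\mathbb R^n$. Any $h\le\lceil n/2\rceil$ fixed rows of $\sqrt n\,[u,u']$ have a joint density bounded by an absolute constant times the standard Gaussian density.*

*Proof.* Put $a=(n-h-3)/2$ and $b=n/2$. By [Eat89, Chapter 7], the density is
$$\frac{\Gamma(b)\Gamma(b-\frac12)}{(\pi n)^h\,\Gamma(a+\frac32)\Gamma(a+1)}\det(I-Z^TZ/n)^a\qquad\text{on } Z^TZ\preceq nI.$$
Divide by $(2\pi)^{-h}\exp(-\|Z\|_F^2/2)$. Each of the two eigenvalues $t$ of $Z^TZ/n$ contributes
$$(1-t)^a\exp(bt)\le(a/b)^a\exp(b-a).$$
Stirling's formula bounds the ratio by $O((b/a)^{3/2})=O(1)$. ∎

Let $s=\lceil d^{1/8}\rceil$. Call a vector $u$ *flat* if $\|u\|_1\le1$ and $\|u\|_\infty\le1/s$.

**Lemma A.2.** *With high probability the following hold uniformly.*

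1. *For $i\ne j$, $g_{ij}=O(\tau)$. If $i,j$ are from different subspaces, $g_{ij}=O(\epsilon)$.*
2. *Both $\langle w_j,v\rangle$ and $\langle y_j,v\rangle$ are $O(\epsilon\|v\|)$ for all $v$ in any given family of $d^{O(1)}$ vectors independent of column $j$. In particular, this holds for $v=m_i$.*
3. *We have $\|w_i\|^2=\sigma_i^2+O(\epsilon)$ and, for $i\neq j$, $\langle w_i,w_j\rangle=\gamma_{ij}g_{ij}+O(\epsilon)$. For all $i,j$, $\langle w_i,y_j\rangle=(\frac1n\sum_r\alpha_{ri})g_{ij}+O(\epsilon)$.*
4. *For flat $u,u'$ supported on the same $I_\ell$, $\langle Wu,Wu'\rangle=\sum_b\sigma_b^2u_bu'_b+O(\epsilon)$.*

*Proof.* Part 1 follows from (F1) in dimensions $d$ and $n$.

For parts 2 and 3, condition on $g_{ij}=t$. Then $(y_i,y_j)$ has the law of $(u,tu+\sqrt{1-t^2}\,u')$ for a uniform orthonormal pair. Split each inner product into sums over two halves of the coordinates.

If the rows of $\sqrt n[u,u']$ were independent standard Gaussians, the summands would be independent and sub-Gaussian (part 2) or sub-exponential (part 3). Each half would then be within $O(\sqrt{\log d/n})$ of its expectation, times $\|v\|$ in part 2. The exceptional probability is at most $d^{-D}$ for any fixed $D$. By Lemma A.1, the true exceptional probability is larger by at most a constant factor, so a union bound applies.

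The Gaussian expectations are immediate except for $\langle w_i,w_j\rangle$. There the Hermite expansion gives the covariance $\alpha_{ri}\alpha_{rj}t+O(t^2)$ in row $r$, and $t^2=O(\epsilon)$.

For part 4, (F2) and a union bound show that every $2s$ points from one subspace have Gram matrix within $O(\tau\sqrt s)$ of the identity. A flat vector is a convex combination of vectors with $s$ nonzero entries $\pm1/s$, each of norm $s^{-1/2}$. Hence
$$u^T(Y^TY-I)u'=O(\tau/\sqrt s)=O(\epsilon).$$
Let $D_r=\operatorname{diag}(\alpha_{rb})_b$. Then
$$\sum_{b\ne b'}u_bu'_{b'}\gamma_{bb'}g_{bb'}=\frac1n\sum_r(D_ru)^T(Y^TY-I)(D_ru')=O(\epsilon),$$
because $D_ru$ and $D_ru'$ are bounded multiples of flat vectors. Now apply part 3. ∎

### A.2 Bounding the Coefficients

Assume (3.1) and $\lambda\le(1-\delta)\lambda_*$, so that $\lambda\tau=O(1)$ and $\lambda\epsilon=o(1)$. Fix $i\in I_\ell$. For a batch $B$, write $B'=(B\cap I_\ell)\setminus\{i\}$. By (3.1), $|B'|\ge\sqrt d$.

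Given $S_\ell$ and $y_i$, the $g_{ib}$ with $b\in I_\ell\setminus\{i\}$ are independent with the law in (F1). The following two statements therefore hold with high probability for all $i$ and $B$, since each fails with probability $\exp(-d^{\Omega(1)})$.

- The set $J=\{b\in I_\ell\setminus\{i\}:|g_{ib}|>(1+\delta)/(\bar\gamma\lambda_*)\}$ has at most $4d^{1/2-\delta}$ elements. Indeed, its expected size is at most $2N_0(N_0/\sqrt d)^{-1-2\delta}\le2d^{1/2-\delta}$.
- For each sign $\varsigma$, the set $Q=\{b\in B':\varsigma g_{ib}>0\}$ satisfies
$$|Q|\ge|B'|/3,\qquad\sum_{b\in Q}|g_{ib}|=(1+o(1))\frac{|B'|}{\sqrt{2\pi d}}.\tag{A.1}$$

We work on these events and that of Lemma A.2. Let $c$ solve the restricted problem, and put $T=1+\|c\|_1$.

**Lemma A.3.** *We have $T=O(1)$ and $\|c\|_\infty=O(\tau)$. For every set $E\subseteq I_\ell\setminus\{i\}$,*
$$\lambda\sum_{b\in E}\gamma_{ib}|g_{ib}c_b|\le(1-\delta^2)\|c_E\|_1+o(T).\tag{A.2}$$

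*Proof.* Suppose $c_b\ne0$. Its batch contains some $b'\in I_\ell\setminus\{i\}$ with $|c_{b'}|\le T/\sqrt d$. Since $m_b=m_{b'}$, (2.1) gives
$$\operatorname{sgn}(c_b)\langle w_b-w_{b'},e\rangle\ge0.$$
By Lemma A.2, $\langle w_b,e\rangle=-\sigma_b^2c_b+O(\tau T)$, and likewise for $b'$. Hence $\|c\|_\infty=O(\tau T)$.

Outside $J$ we have $\lambda\gamma_{ib}|g_{ib}|\le1-\delta^2$. The indices in $J$ contribute $O(\lambda\tau\cdot|J|\cdot\tau T)=o(T)$. This proves (A.2).

Now compare $c$ with the uniform probability vector $\hat c$ on $B'$, where $B$ is the batch of $i$. The biases cancel in $x_i-X\hat c$, so
$$\|c\|_1+\tfrac\lambda2\|e\|^2\le1+\tfrac\lambda2\|w_i-W\hat c\|^2=\tfrac\lambda2\|w_i\|^2+O(1).$$
On the other hand,
$$\|e\|^2\ge2\langle w_i,e\rangle-\|w_i\|^2\ge\|w_i\|^2-2\sum_b\gamma_{ib}|g_{ib}c_b|-O(\epsilon T).$$
With (A.2), these give $\delta^2\|c\|_1\le O(1)+o(T)$. Thus $T=O(1)$. ∎

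In particular $c/T$ is flat. By Lemma A.2, every flat $u$ supported on $I_\ell\setminus\{i\}$ satisfies
$$\langle Wu,e\rangle=\sum_bu_b(\gamma_{ib}g_{ib}-\sigma_b^2c_b)+O(\epsilon).\tag{A.3}$$

### A.3 Proof of Theorem 3.1

Put $\beta_j=\langle m_j,\nu\rangle$ and $\beta^*=\max_j|\beta_j|$. For $j\notin I_\ell$, Lemmas A.2 and A.3 give $|\langle x_j,\nu\rangle|\le\beta^*+A_1\lambda\epsilon$ for a constant $A_1$. It suffices to prove
$$\beta^*<1-A_1\lambda\epsilon.\tag{A.4}$$
Suppose this fails. Choose a batch $B$ and a sign $\varsigma$ with $\varsigma\langle m_B,\nu\rangle=\beta^*$, and let $Q$ be as in (A.1).

**Lower bound on the weight of $Q$.** The vector $u=\varsigma\mathbf 1_Q/|Q|$ is flat. By (2.1),
$$1\ge\langle Xu,\nu\rangle=\beta^*+\lambda\langle Wu,e\rangle,$$
so $\langle Wu,e\rangle\le A_1\epsilon$. Using (A.3), (A.1), (3.1) and $\epsilon=o(d^{-1/2})$, we get
$$\varsigma\sum_{b\in Q}c_b\ \ge\ \frac{\gamma_{iB}}{\sigma_B^2}\sum_{b\in Q}|g_{ib}|-O(\epsilon|Q|)\ \ge\ 1+\delta-o(1).\tag{A.5}$$

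**Upper bound on the weight of $Q$.** We have
$$\langle m_i-Mc,\nu\rangle=\lambda\|m_i-Mc\|^2+O(\lambda\epsilon)\ge-o(1),$$
so $\sum_b\beta_bc_b\le\beta^*+o(1)$. Let $E$ be the part of the support of $c$ outside $Q$. By (2.1), (A.3) and (A.2),
$$\sum_{b\in E}\beta_bc_b=\|c_E\|_1-\lambda\langle Wc_E,e\rangle\ge\|c_E\|_1-\lambda\sum_{b\in E}\gamma_{ib}|g_{ib}c_b|-o(1)\ge-o(1).$$
Subtracting gives $\beta^*\varsigma\sum_{b\in Q}c_b\le\beta^*+o(1)$. Since $\beta^*\ge1-o(1)$, this contradicts (A.5). Hence (A.4) holds.

**Non-triviality.** Let $i\in B\cap I_\ell$. By (F1), except with probability $\exp(-d^{\Omega(1)})$, some $b\in B'$ has
$$g_{ib}\ge(1-\delta/2)\sqrt{2\log|B\cap I_\ell|/d}.$$
Since $\langle x_i,x_b\rangle=\|m_B\|^2+\gamma_{BB}g_{ib}+O(\epsilon)$, condition (3.2) gives $\lambda\langle x_i,x_b\rangle>1$. ∎

### A.4 Proof of Theorem 3.2

For $g$ as in (F1), define $\tau_1>\tau_2$ by
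$$N_0\,\mathbb P(g\ge\tau_1)=d^{1/4},\qquad N_0\,\mathbb P(g\ge\tau_2)=d^{1/3}.$$
Both are $\Theta(\tau)$, and $\tau_1^2-\tau_2^2=(\frac16+o(1))\tau^2$. Hence $\tau_1-\tau_2=\Omega(\tau)$. Let $H_\ell$ be the graph on $I_\ell$ that joins $i$ and $b$ when $g_{ib}\ge\tau_1$.

**Lemma A.4.** *With high probability, for all $\ell$ and all $U\subseteq I_\ell$ with $|U|\le N_0/2$, at least $d^{1/4}|U|/8$ edges of $H_\ell$ leave $U$.*

*Proof.* Fix a nonempty $U$. Condition on $S_\ell$ and the points in $U$, on the event that their pairwise inner products are $O(\tau)$. The numbers $Z_b$ of neighbors in $U$ of the points $b\in I_\ell\setminus U$ are i.i.d. Their mean is $\bar Z=p_1|U|$, where $p_1=d^{1/4}/N_0$.

Take two points of $U$ with inner product $t$. Their inner products $(a,a')$ with $y_b$ have density
$$\frac{d-2}{2\pi\sqrt{1-t^2}}\Big(1-\frac{a^2+a'^2-2taa'}{1-t^2}\Big)^{(d-4)/2}.$$
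For $a,a',t=O(\tau)$, this is $1+o(1)$ times the product of the marginals, since $d\tau^3\to0$. With a large enough implied constant, the remaining region has probability $o(p_1^2)$. Thus
$$\mathbb EZ_b^2\le\bar Z+(1+o(1))\bar Z^2.$$

Suppose $\bar Z\le\log d$. A sum of independent nonnegative variables falls $z$ below its mean with probability at most $\exp(-z^2/(2\sum_b\mathbb EZ_b^2))$ [Mau03]. So $\sum_bZ_b\ge N_0\bar Z/4$ except with probability $\exp(-\Omega(d^{1/4}|U|/\log d))$. This allows a union bound over the at most $N^{|U|}$ sets of each size.

Suppose $\bar Z>\log d$. Chebyshev's inequality gives $\mathbb P(Z_b\le\bar Z/2)=o(1)$. This happens for at least half of the indices $b$ with probability at most $2^{N_0}o(1)^{N_0/4}$, which allows a union bound over all $L2^{N_0}$ sets. Otherwise $\sum_bZ_b\ge N_0\bar Z/8$. ∎

*Proof of Theorem 3.2.* Since $N_0\ge d$, condition (3.1) holds for large $d$. There are then no false positives, and each column $c$ of a minimizer solves its restricted problem. Write $\gamma$ for the common gain. By (A.4),
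$$1>\langle m,\nu\rangle=\lambda\Big(\|m\|^2\big(1-\textstyle\sum_bc_b\big)+O(\epsilon)\Big),$$
so $\sum_bc_b\ge1/3$. Therefore $u=c_+/\|c_+\|_1$ is flat, with $\|u\|_\infty=O(\tau)$ and $\langle Xu,\nu\rangle=1$.

With high probability, each $i$ has at most $2d^{1/3}$ indices $b$ in its subspace with $g_{ib}\ge\tau_2$. The vector $u$ puts mass $o(1)$ on them. By (A.3),
$$\langle Wu,e\rangle\le\gamma\tau_2+o(\tau).$$

Suppose $c$ vanishes on $s$ neighbors of $i$ in $H_\ell$, and let $u'$ be the uniform probability vector on them. Then (A.3) gives
$$\langle Wu',e\rangle\ge\gamma\tau_1-o(\tau)>\langle Wu,e\rangle.$$
Since $Mu'=Mu=m$, we get $\langle Xu',\nu\rangle>1$, contradicting (2.1).

Thus each column omits fewer than $s$ of its neighbors. If $I_\ell$ were disconnected, its smallest component $U$ would have fewer than $s|U|$ outgoing edges in $H_\ell$. This contradicts Lemma A.4. ∎

### A.5 Proof of Theorem 3.3

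Fix $i\in I_\ell$ and define $\beta^*$ as in Section A.3. By Lemma A.2, $\langle x_b,w_i\rangle=O(\tau)$ for $b\ne i$. Choose $c_1$ so that $\lambda w_i$ satisfies the inequalities in (2.1) for all $\lambda\le2c_1/\tau$. It is then its own projection. Since projections are firmly nonexpansive,
$$\|\nu-\lambda w_i\|^2\le\lambda\langle m_i,\nu-\lambda w_i\rangle\le\lambda(\beta^*+1).$$

Choose $j$ and a sign $\varsigma$ with $\varsigma\langle m_j,\nu\rangle=\beta^*$. By (F1), $\mathbb P(\varsigma g_{ib}\ge\tau/4)=d^{-1/32+o(1)}$. So at least $d^{3/5}$ of the columns $b\in I_\ell\setminus\{i\}$ with $m_j-m_b\in\eta\,\mathcal{SC}(M)$ have $\varsigma g_{ib}\ge\tau/4$. This holds with high probability for all $i,j,\varsigma$ at once.

Let $Q$ be this set and $u=\varsigma\mathbf 1_Q/|Q|$. Lemma A.2 gives $\|Wu\|^2=O(d^{-3/5}+\epsilon)=o(1/\lambda)$. Hence
$$1\ge\langle Xu,\nu\rangle\ge(1-\eta)\beta^*+\lambda\langle Wu,w_i\rangle-\|Wu\|\,\|\nu-\lambda w_i\|\ge(1-\eta)\beta^*+\frac{c_1}{4A}-o(1+\beta^*).$$
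For $\eta\le\min\{1/2,\,c_1/(8A)\}$, this gives $\beta^*\le1-\Omega(1)$.

For $j'\notin I_\ell$, the path $\nu(\lambda)$ is independent of column $j'$. Apply part 2 of Lemma A.2 on a grid of values of $\lambda$ with spacing $1/d$. Since $\nu$ is Lipschitz, $\langle w_{j'},\nu\rangle=o(1)$ on the whole interval. Thus $|\langle x_{j'},\nu\rangle|<1$.

Finally, some $b\ne i$ has $\langle x_i,x_b\rangle\ge\|m_i\|^2-O(\eta)-O(\tau)$. For small $\eta$ this exceeds $1/\lambda$, so column $i$ is nonzero. ∎

## B Proofs for Partially Censored Data

In Sections B.1 and B.2, we assume $1\le k=O(\sqrt d)$. Let $0$ index a censored column in $I_1$, and let $B$ index the other $k-1$ censored columns in $I_1$. Their bias is $m=a_0\mathbf 1/\sqrt n$. Let $P$ be the projection onto $S_1$, and put
$$\sigma_0^2=\sigma^2-a_1^2,\qquad g=(g_{0b})_{b\in B},\qquad R=\sqrt{d/(2\log\kappa)}\asymp1/\tau,$$
$$K=\{v\in S_1:\ |\langle y_l,v\rangle|\le1\text{ for all complete columns }l\in I_1\}.$$
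To each $c\in\mathbb R^B$ we associate
$$t=\sum_bc_b,\qquad f=x_0-X_Bc=(1-t)m+w_0-W_Bc,$$
$$T=1+\|c\|_1,\qquad\Delta=d^{-1/4}+\|c\|.$$
Note that $T=O(d^{1/4}\Delta)$, and hence $\sqrt k\,\epsilon T=o(\Delta)$.

### B.1 Projections onto the Subspace

**Lemma B.1.** *With high probability, $\|Pm\|=o(1)$ and $\|W_B\|=O(1)$. Moreover, uniformly in $c$ and with errors measured in Euclidean norm,*
$$W_B^TPf=a_1^2(g-c)+o(\Delta),\qquad W_B^T(I-P)f=-\sigma_0^2c+o(\Delta),\qquad Pf=a_1y_0+o(d^{1/4}\Delta).$$

*Proof.* Put $\zeta_b=w_b-a_1y_b$. For distinct $b,b'\in B\cup\{0\}$, Lemma A.2 shows that $m,\zeta_b,\zeta_{b'}$ have bounded norms. Their inner products with each other and with $y_b,y_{b'}$ are $O(\epsilon)$.

Condition on these two columns. Then $S_1$ is the sum of $\operatorname{span}(y_b,y_{b'})$ and a uniform $(d-2)$-dimensional subspace of its orthogonal complement. By (F3), for $v,v'\in\{m,\zeta_b,\zeta_{b'}\}$,
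$$\langle v,Pv'\rangle=\frac{d-2}{n-2}\langle v,v'\rangle+O(\epsilon),$$
with high probability for all pairs. If $k=1$, condition on column $0$ alone. Therefore $\|Pm\|$ and $\max_b\|P\zeta_b\|$ are $o(1)$, and
$$\langle w_b,Pm\rangle=O(\epsilon),\qquad\langle w_b,Pw_{b'}\rangle=a_1^2g_{bb'}+O(\epsilon).$$
By Lemma A.2, these last two estimates also hold without $P$.

By (F2), $\|Y_B^TY_B-I\|=o(1)$. Also $k\epsilon=o(1)$. So, in operator norm,
$$W_B^TPW_B=a_1^2I+o(1),\qquad W_B^TW_B=\sigma^2I+o(1).$$
The claims follow by expanding $f$ and using $|1-t|\le T$. ∎

### B.2 Projections onto the Polytope

**Lemma B.2.** *With high probability, $K$ lies in the ball of radius $2R$ about the origin, and uniformly in $\varrho>0$,*
$$\|\Pi_K(\varrho y_0)-\min(\varrho,R)\,y_0\|=o(\varrho).$$

*Proof.* Fix $\omega\in(0,1/6)$.

**Outer bound.** For a fixed unit vector $v\in S_1$, (F1) and $\kappa\ge d^{1/A}$ give
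$$\mathbb P\big(|\langle y_l,v\rangle|\le(1-\omega)/R\text{ for all complete }l\in I_1\big)\le\exp(-d\kappa^\omega).$$
Take a union bound over a $1/d$-net with at most $(3d)^d$ points. Then every unit $v\in S_1$ has $\max_l|\langle y_l,v\rangle|\ge(1-2\omega)/R$. So $K$ lies in the ball of radius $R'=(1+3\omega)R$.

**A point of $K$ near $Ry_0$.** Let $J$ be the set of complete $l\in I_1$ with $|g_{0l}|>(1+\omega)/R$. Its expected size is at most $2d\kappa^{-2\omega}$, so $|J|\le d\kappa^{-\omega}$ with high probability.

Given $S_1$, $y_0$ and all the $g_{0l}$, the vectors $y_l'=y_l-g_{0l}y_0$ have independent uniform directions in $S_1\cap y_0^\perp$. Let $h$ be the least-norm solution of $\langle y_l',h\rangle=g_{0l}$ for $l\in J$. By (F2),
$$\|h\|=O(\tau\sqrt{|J|})=o(1).$$
For complete $l\notin J$, the direction of $y_l'$ is independent of $h$. So with high probability $\langle y_l',h\rangle=O(\tau\|h\|)=o(1/R)$ for all such $l$. It follows that $R(y_0-h)/(1+2\omega)\in K$.

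**The projection.** Put $z=\varrho y_0$, and let $p=\min(\varrho,R')y_0$ be its projection onto the ball of radius $R'$. The point $q=\min(\varrho,R)(y_0-h)/(1+2\omega)$ lies in $K$, and $\|q-p\|=O(\omega\varrho)$. Since $\Pi_K(z)$ lies in the ball,
$$\|\Pi_K(z)-p\|^2\le\|z-\Pi_K(z)\|^2-\|z-p\|^2\le\|z-q\|^2-\|z-p\|^2=O(\omega\varrho^2).$$
This holds with high probability for each fixed $\omega$, so we may let $\omega\to0$ slowly. ∎

**Lemma B.3.** *With high probability, the following holds uniformly for $\lambda\ge1$ and $\|c\|\le\log d$. For $z=\lambda Pf$, there is $\theta\in[0,1]$ with*
$$\|W_B^T(\Pi_K(z)-\theta z)\|=o(\lambda\Delta).$$
*If $\Delta=O(d^{-1/4})$, then also $\theta=O(R/\lambda)$.*

*Proof.* For $\lambda>d^2$, take $\theta=0$ and use $\|\Pi_K(z)\|\le2R$. Assume $\lambda\le d^2$.

For $v\in S_1$, write $\Pi_K(v)=\theta(v)v+\psi(v)$ with $\psi(v)\perp v$, and set $\theta(0)=0$. Since $0\in K$, we have $\theta(v)\in[0,1]$.

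Condition on $S_1$ and the censored columns. The law of $K$ is invariant under orthogonal maps of $S_1$. So for fixed $v\neq0$, given $\|\psi(v)\|$, the direction of $\psi(v)$ is uniform in $S_1\cap v^\perp$.

Fix $\omega\in(0,1)$, and consider the points
$$z'=\lambda'P\big((1-t')m+w_0-W_Bc'\big).$$
Here $\lambda'\in[1,d^2]$ and $t'\in[-d,d]$ range over grids of spacing $d^{-2}$. The vector $c'$ ranges over $\omega\varrho$-nets of the balls of radius $\varrho$ in $\mathbb R^B$, for dyadic $\varrho\in[d^{-1/4},2\log d]$. There are at most $d^{O(1)}(3/\omega)^k=\exp(O_\omega(\sqrt d))$ such points. Every $z$ in the statement is within $O(\omega\lambda\Delta)$ of one of them.

The matrix $W_B$ has bounded norm and rank $O(\sqrt d)$. By (F3) and a union bound, with high probability all these points satisfy
$$\|W_B^T\psi(z')\|\le O_\omega(d^{-1/4})\,\|\psi(z')\|.\tag{B.1}$$

Now fix $z$ and its approximation $z'$. Put $z_0=\lambda a_1y_0$ and $\theta_0=\min\{1,R/(\lambda a_1)\}$. Lemma B.1 gives $\|z'-z_0\|=o(\lambda d^{1/4}\Delta)$. By Lemma B.2 and nonexpansiveness,
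$$\|\psi(z')\|\le\|\Pi_K(z')-\theta_0z'\|\le o(\lambda)+2\|z'-z_0\|=o(\lambda d^{1/4}\Delta).$$
Take $\theta=\theta(z')$. By (B.1),
$$\|W_B^T(\Pi_K(z)-\theta z)\|\le\|W_B^T\psi(z')\|+2\|W_B\|\,\|z-z'\|\le\big(o(1)+O(\omega)\big)\lambda\Delta.$$
Let $\omega\to0$ slowly to obtain the first claim.

If $\Delta=O(d^{-1/4})$, then $\|z'\|=(a_1+o(1))\lambda$. Hence $\theta\le2R/\|z'\|=O(R/\lambda)$. ∎

### B.3 Proof of Theorem 3.4

**Part 1.** Here $\bar\gamma=1$. The censored batch has minimal gain $a_1^2$, so (3.1) reads $k\ge(1+\delta)k_*$. The complete batch has at least $N_0/2$ columns per subspace and also satisfies (3.1). Apply Theorem 3.1 with $\min\{\delta,\delta'/4\}$ in place of $\delta$. Both batches satisfy (3.2) on the stated interval. The interval is nonempty for small $\delta'$, because $\log(N_0/\sqrt d)\le(1-\frac1{2A})\log N_0$.

**Parts 2 and 3.** If $\lambda<d^{1/4}$, every complete column has zero coefficients, since its inner products with the other columns are $O(\tau)$.

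Let $\lambda\ge d^{1/4}$, and suppose that some minimizer has no false positive in column $0$. Let $\nu=\nu(\lambda)$ be its dual vector, and let $c$ collect its coefficients on $B$. Optimality of the coefficients on the complete columns gives
$$P\nu=\Pi_K(\lambda Pf),\qquad(I-P)\nu=\lambda(I-P)f.\tag{B.2}$$
Since $\|\nu\|=O(\lambda)$, Lemma B.1 yields $\sigma_0^2\|c\|\le O(1)+o(\Delta)$. Thus $\|c\|=O(1)$, and Lemma B.3 applies. Put $\beta=\langle m,\nu\rangle$.

*Step 1: an upper bound on $|\beta|$.* Fix a censored column $j\in I_2$. It is independent of $S_1$ and of the columns in $I_1$. Part 2 of Lemma A.2, applied to the vectors $(I-P)x_b$, gives
$$\langle w_j,(I-P)\nu\rangle=O(\lambda\epsilon T).$$
Apply it also to $P\nu(\lambda)$ on a grid in $[1,d^2]$ of spacing $1/d$. The Lipschitz bound on $\nu$ gives $\langle w_j,P\nu\rangle=O(\lambda\epsilon)$ on that interval. For $\lambda>d^2$, the same estimate follows from $\|P\nu\|\le2R$. Since $|\langle x_j,\nu\rangle|\le1$,
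$$|\beta|\le1+O(\lambda\epsilon T).\tag{B.3}$$

*Step 2: the weights sum to less than one.* By (B.2) and Lemmas B.1 and B.3,
$$W_B^T\nu/\lambda=\theta a_1^2g-(\theta a_1^2+\sigma_0^2)c+o(\Delta).$$
If $c_b\ne0$, then (2.1) and (B.3) give
$$\operatorname{sgn}(c_b)\langle w_b,\nu\rangle=1-\operatorname{sgn}(c_b)\beta\ge-O(\lambda\epsilon T).$$
Since $\sigma_0>0$, there is a vector $h\ge0$ with $\|h\|=o(\Delta)$ such that, for all $b\in B$,
$$|c_b|\le\rho\,\big(\operatorname{sgn}(c_b)g_b\big)_++h_b,\qquad\text{where}\quad\rho=\frac{\theta a_1^2}{\theta a_1^2+\sigma_0^2}\le\frac{a_1^2}{\sigma^2}.\tag{B.4}$$

By (F1) and Bernstein's inequality, with high probability
$$\|g\|=O(d^{-1/4}),\qquad\sum_b(g_b)_+=\frac{k}{\sqrt{2\pi d}}+o(1).$$
Taking norms in (B.4) gives $\Delta=O(d^{-1/4})$. Hence $T=O(1)$ and $\|h\|_1\le\sqrt k\,\|h\|=o(1)$. Summing (B.4) over the positive coefficients gives
$$t\le\rho\,\frac{k}{\sqrt{2\pi d}}+o(1).$$
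In part 2, this is at most $k/k_*+o(1)\le1-\delta+o(1)$. In part 3, we have $\rho=O(\theta)=O(\lambda_*/\lambda)$, so the same bound holds once $A'$ is large.

*Step 3: the bias is not reproduced.* We have $\|Pm\|=o(1)$, $\|f\|=O(1)$ and $\|\nu\|=O(\lambda)$. By (B.2),
$$\beta=\lambda\langle m,f\rangle+\langle Pm,\nu-\lambda f\rangle=\lambda\big(a_0^2(1-t)+o(1)\big)\ge\lambda\big(\delta a_0^2-o(1)\big).$$
For $\lambda\ge d^{1/4}$, this contradicts (B.3). None of the events used depends on $\lambda$, so parts 2 and 3 hold for all the stated values simultaneously. ∎
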